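# Limits of Random Process Clustering from Blackman–Tukey Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short $N$ noisy observations of stationary Gaussian processes can be if they are to be clustered correctly from their Blackman–Tukey (BT) spectral estimates. Tschannen and Bölcskei guarantee the success of two such algorithms for observation lengths $M\gg\sqrt N$. We determine the exact threshold $M\sim(\log N)/E$ over all algorithms whose lag windows have growing length $o(M)$, whatever their dissimilarity measure and clustering rule. The exponent $E$ arises from a variational formula for the Chernoff information $C$ by imposing two Toeplitz operator inequalities, and it is attained without knowledge of the spectra. In strong noise $E=C$, so nothing is lost relative to the raw data. In weak noise the loss can be arbitrarily large: for a lowpass and a white process, $E$ stays bounded as the noise vanishes, while $C$ diverges. The unsmoothed periodogram escapes this saturation, but it is not sufficient either. We give an autoregressive example in which no window of any length attains $C$.

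## I. Introduction

Suppose that $N$ noisy records of length $M$ have been drawn from $L$ unknown stationary processes and are to be grouped by their source. Tschannen and Bölcskei [1], [2] replace each record by a BT estimate of its power spectral density (PSD) and compare the estimates in $L^1$. They analyze nearest neighbor process clustering (NNPC) and a one-step $k$-means algorithm (KM) that goes back to [3]. Under a separation condition, both fail with probability $O(N/M^2)$, so that $M\gg\sqrt N$ suffices.

Gaussian quadratic forms have exponential tails, so one expects the true requirement to be of order $\log N$. For algorithms that see the raw data, the constant is governed by the Chernoff information, as in other mixture models [4]. The question is how much of this performance survives the first step of NNPC and KM, the passage to BT estimates. When error probabilities stay bounded away from zero, spectral summaries are known to be asymptotically as good as the data under smoothness assumptions [5], [6]. Clustering many observations without error, however, is decided by the least typical among them.

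*Contributions.* We prove a lower bound on $M$ for every algorithm that uses $o(M)$ sample autocorrelations per observation, and we show that a refinement of KM attains it, including the constant. We then characterize when this constant equals the one for raw data. Two examples show that their ratio is unbounded, that the restriction to $o(M)$ lags cannot be dropped, and that even the full periodogram loses information.

*Notation.* Logarithms are natural, $\int$ denotes integration over $f\in[0,1)$, and $z=e^{-\mathrm i2\pi f}$. Vectors are indexed from $0$, and $e_0$ is the first unit vector. For a real vector $x$, we write $\|x\|$ for its Euclidean norm, $x(f)=\sum_nx_nz^n$, and $|x|^2$ for the function $|x(f)|^2$. The supremum norm in $f$ is $\|\cdot\|_\infty$. Spectra and symbols are real, even, and $1$-periodic, and $\mathcal P$ is the set of continuous, strictly positive ones. A symbol $h$ has Fourier coefficients $h[m]$, an $M\times M$ Toeplitz matrix $T_M(h)$, and a Toeplitz operator $T(h)$ on $\ell^2(\mathbb N_0)$. We write $A\succ0$ if $A\succeq\eta I$ for some $\eta>0$. The Fejér kernel $F_n\ge0$ has coefficients $(1-|m|/n)_+$. The letter $c$ denotes positive constants that may change from line to line.

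## II. Formal problem statement and algorithm

The sample autocorrelation function (ACF) of $x\in\mathbb R^M$ and its BT estimate with window $g$ are
$$
\hat r[m]=\frac1M\sum_{n=0}^{M-1-|m|}x_nx_{n+|m|},\qquad \hat s(f)=\sum_{|m|<M}g[m]\,\hat r[m]\,z^m .
$$

**Definition 1.** A *$K$-lag algorithm* is a possibly randomized measurable rule that sees only $(\hat r[0],\dots,\hat r[K])$ for each observation. It returns a partition of the observations or a graph on them without isolated nodes. It *succeeds* if the partition is the true one or, respectively, if the graph has no false connections, meaning that no edge joins different generative models.

If $g[m]=0$ for $|m|>K$, then KM and the graph construction of NNPC are $K$-lag algorithms, and success has the same meaning as in [1]. They remain $K$-lag algorithms if the estimates are normalized, the $L^1$-distance is replaced, or further iterations are added. The standard conditions for consistency of the BT estimator are $K\to\infty$ and $K=o(M)$. The case $K=M-1$ amounts to observing the periodogram $|x|^2/M$. It covers all windows, including the untruncated Gaussian one.

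For $t\in(0,1)$ and a symbol $h$, we use throughout the abbreviations
$$
t_1=t,\qquad t_2=1-t,\qquad h_1=h/t_1,\qquad h_2=-h/t_2 .
$$

**The refined KM (RKM) algorithm.** *The inputs are the sample ACFs up to lag $K$ and the number $L$.*

**Step 1:** *Run KM on the first $n_0=\lceil M^{1/8}\rceil$ observations, with window $g[m]=(1-|m|/K_0)_+$ and $K_0=\min\{K,n_0\}$. Keep the resulting assignments and the BT estimates of the $L$ centers.*

**Step 2:** *For each pair of centers, with estimates $\tilde S_1,\tilde S_2$, put*
$$
\lambda_j=\log\det\big(I+T_M(\tilde S_j)T_M(h_j)\big).
$$
*Maximize $t_1\lambda_1+t_2\lambda_2$, up to an additive error $1$, over $t$ and trigonometric polynomials $h$ of degree at most $K$, subject to $T_M(\tilde S_j)^{-1}+T_M(h_j)\succ0$ for $j=1,2$.*

**Step 3:** *For each remaining observation, the first center of a pair wins if*
$$
M\sum_{|m|\le K}h[m]\hat r[m]>t_1t_2(\lambda_1-\lambda_2),
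$$
*and the second wins otherwise. Assign the observation to the center that wins all its comparisons, or arbitrarily if there is none.*

Step 2 is a concave maximization problem in $(t,h)$.

## III. Performance results

We use the data model of [1] with independent observations. The $L\ge2$ generative models are zero-mean stationary Gaussian processes with distinct unit-power PSDs $s^{(\ell)}$ and absolutely summable ACFs. Let $B=\max_\ell\|s^{(\ell)}\|_\infty$. Independent white Gaussian noise of variance $\sigma^2\ge0$ is added, and we assume $S_\ell=s^{(\ell)}+\sigma^2\in\mathcal P$. Each observation chooses its model uniformly at random. The models stay fixed as $M\to\infty$, and
$$
N=\lceil e^{RM}\rceil\quad\text{for a fixed }R>0 .
$$

For a pair $S_1,S_2$, call $(t,h)$ *admissible* if $h$ is continuous and
$$
T(S_j)^{-1}+T(h_j)\succ0,\qquad j=1,2. \tag{1}
$$
Since $T(S)^{-1}\preceq T(1/S)$, this implies $1+h_jS_j>0$. Define
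$$
\Phi(t,h)=\frac12\sum_{j=1}^2t_j\int\log(1+h_jS_j),\qquad E(S_1,S_2)=\sup_{(t,h)\text{ admissible}}\Phi(t,h),
$$
and let $E=\min_{k\ne\ell}E(S_k,S_\ell)$.

**Theorem 1.** *Let $K=o(M)$ and $R>E$. Then the success probability of every $K$-lag algorithm tends to $0$, even if the algorithm knows $S_1,\dots,S_L$.*

**Theorem 2.** *Let $K\to\infty$ and $R<E$. Then RKM returns the true partition with probability tending to $1$.*

Within this class of algorithms, the requirement $M\gg\sqrt N$ can therefore be lowered to $M\ge(1+\eta)(\log N)/E$ for every $\eta>0$, and no further. We do not claim that NNPC or KM themselves reach this limit.

The corresponding quantity for raw data is the Chernoff information $C(S_1,S_2)=\max_{0\le t\le1}C_t$, where
$$
C_t=\frac12\int\Big[\log\Big(\frac t{S_1}+\frac{1-t}{S_2}\Big)+t\log S_1+(1-t)\log S_2\Big].
$$
It is classical that the optimal test between the two processes has error probability $e^{-M(C(S_1,S_2)+o(1))}$ [7], [8]. With that test in Step 3, the proofs of Theorems 1 and 2 show that the threshold for unrestricted algorithms is $C=\min_{k\ne\ell}C(S_k,S_\ell)$. Let $t^\star$ maximize the strictly concave function $C_t$, and put $h^\star=t^\star(1-t^\star)(1/S_2-1/S_1)$.

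**Theorem 3.** *We have $0<E(S_1,S_2)\le C(S_1,S_2)$. Equality holds if and only if $(t^\star,h^\star)$ satisfies (1) with $\succeq$ in place of $\succ$. In particular, $E=C$ whenever $\sigma^2\ge B/3$.*

The loss has a simple cause. A burst of energy is more likely at the edge of an observation than in its interior, because it need not be compatible with samples on both sides. The sample ACF records the spectrum of the burst but not its position. Condition (1) prevents such edge bursts from defeating the test.

The closest earlier results concern large deviations of Toeplitz quadratic forms. Bryc and Dembo [9] and Bercu, Gamboa, and Rouault [8] found that outlying eigenvalues alter the rate function. Bercu, Bony, and Bruneau [10] located these eigenvalues through $T(S)T(h)$, which is the origin of (1). Sung, Tong, and Poor [11] compared the exponents of particular quadratic detectors, and Boucheron and Gassiat [12] met the same eigenvalues in order testing. Karling, Lopes, and Lopes [13] studied two lags of an AR(1) process. We do not use the rate function in their arXiv version, as the maximizer from which it is computed can leave the domain identified there. The harm that leakage does to untapered estimates is also well known [14].

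These large deviation results evaluate given statistics on fixed decision regions. Theorem 1 must exclude all measurable rules on a space of growing dimension, which requires a bound in total variation. Theorem 4 below shows that this distinction matters. To our knowledge, neither the optimal exponent for sample ACFs nor the insufficiency of the periodogram in Theorem 5 was known.

## IV. Examples

In both examples $L=2$ and the second model is white, that is, $s^{(2)}=1$.

*A lowpass process.* Here smoothing increases the required observation length by an unbounded factor.

**Theorem 4.** *Let $s^{(1)}(f)=0$ for $W\le|f|\le1/2$, where $W<1/2$, and let $\Lambda=\log(1/\sigma^2)$. The following hold, with $o(1)$ referring to $\sigma\to0$.*

1. *$E\le\frac12\log\big(eB(1+\sigma^2)\big)$ for all $\sigma>0$.*
2. *$C\ge\big(\frac{1-2W}2-o(1)\big)\Lambda$.*
3. *There is an $(M-1)$-lag algorithm, using the PSDs, that succeeds with probability tending to $1$ for $R<\big(\frac{1-2W}4-o(1)\big)\Lambda$.*

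For instance, $s^{(1)}(f)=B(1-B|f|)_+$ on $|f|\le1/2$ qualifies for every $B>2$. With $o(M)$ lags, the tradeoff between noise variance and observation length thus has a floor: reducing the noise cannot bring $M/\log N$ below a positive constant. The periodogram has no such floor, although it is an inconsistent estimate of the PSD.

*An autoregressive process.* Here the loss sets in at an explicit point, and eventually no choice of window removes it.

**Theorem 5.** *Let $\sigma=0$ and $s^{(1)}=(1-\rho^2)/|1-\rho z|^2$ with $0<\rho<1$.*

1. *$E=C$ if and only if $(4\rho^2-1)\log\frac1{1-\rho^2}\le2$, that is, $\rho\le0.827\ldots$*
2. *$\limsup_{\rho\to1}E/C\le1/2$.*
3. *If $\rho$ is sufficiently close to $1$ and $R>C-2/5$, then the success probability of every $(M-1)$-lag algorithm tends to $0$, even if it knows the PSDs.*

For $C-2/5<R<C$, the observations in part 3 can be clustered perfectly, but not from BT estimates of any kind. We leave open the exact threshold for $K$ proportional to $M$.

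## Appendix

For a pair $S_1,S_2$, let $P_j^K$ be the law of $(\hat r[0],\dots,\hat r[K])$ under model $j$. Let $\omega_{M,K}$ be the mass of the largest measure dominated by both $P_1^K$ and $P_2^K$. The converse rests on the following result, which is proved last.

**Theorem 6.** *If $K=o(M)$, then $\omega_{M,K}\ge e^{-M(E(S_1,S_2)+o(1))}$.*

We use three known results.

- **(F1)** (Szegő.) For $S\in\mathcal P$, we have $M^{-1}\log\det T_M(S)\to\int\log S$ and $\inf\{b^TT(S)b:b_0=1\}=\exp\int\log S$.
- **(F2)** ([10, Thm. 2.3 and (1.4)].) For $S\in\mathcal P$ and continuous $h$, the smallest eigenvalue of $T_M(S)T_M(h)$ tends to the minimum of the spectrum of $T(S)T(h)$. The eigenvalues are asymptotically distributed as $hS$.
- **(F3)** (Gaussian correlation inequality [15].) A centered Gaussian measure $\mu$ satisfies $\mu(\bigcap_iA_i)\ge\prod_i\mu(A_i)$ for finitely many closed, origin-symmetric convex sets $A_i$.

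For $b\in\ell^2(\mathbb N_0)$, put
$$
J_S(b)=b^TT(S)^{-1}b=\sup_{u\in\ell^2(\mathbb N_0)}\Big\{2b^Tu-\int S|u|^2\Big\}. \tag{2}
$$
Restricting $u$ to $\mathbb R^M$, or extending its range to $\ell^2(\mathbb Z)$, gives
$$
b^TT_M(S)^{-1}b\le J_S(b)\le\int|b|^2/S,\qquad b\in\mathbb R^M. \tag{3}
$$

A *representation* of $\nu\in\mathcal P$ is an identity $\nu=p+\sum_i|b^{(i)}|^2$ with a background $p\in\mathcal P$ and finitely many real, finitely supported bursts $b^{(i)}$. Its *cost* under $S$ is
$$
D(p\|S)+\frac12\sum_iJ_S(b^{(i)}),\qquad D(p\|S)=\frac12\int\Big(\frac pS-1-\log\frac pS\Big).
$$
Let $I_S(\nu)$ be the infimum of these costs. The next lemma is proved together with Theorem 6.

**Lemma 1.** $E(S_1,S_2)=\inf_{\nu\in\mathcal P}\max\{I_{S_1}(\nu),I_{S_2}(\nu)\}$.

### Proof of Theorem 1

Number the models so that $E=E(S_1,S_2)$, and let $\omega=\omega_{M,K}$. By Theorem 6, $N\omega\to\infty$, and this is all we use.

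Write $P_j^K=\omega Q+(1-\omega)P_j'$ for $j=1,2$, with probability measures $Q$ and $P_j'$. Each observation is then, independently with probability $2\omega/L$, *ambiguous*: its label is uniform on $\{1,2\}$ and its statistic is drawn from $Q$. The number $A$ of ambiguous observations tends to infinity in probability.

Condition on all statistics, the set of ambiguous observations, all other labels, and the randomness of the algorithm. The output is now fixed, and the $A$ remaining labels are independent fair bits. At most $L!$ labelings induce a given partition. A graph without false connections has constant labels on its components, each of which has at least two nodes. It is thus compatible with at most $2^{A/2}$ choices of the bits. The conditional success probability is at most $L!\,2^{-A/2}$ in both cases. ∎

### Proof of Theorem 2

We have $\operatorname{Var}\hat r[m]\le c/M$. The expected largest value of $\|\hat s-\mathbb E\hat s\|_\infty$ in Step 1 is therefore at most $cn_0K_0/\sqrt M\to0$. Moreover, $\mathbb E\hat s=F_{K_0}*F_M*S_\ell\to S_\ell$ uniformly. Hence there are $\eta_M\to0$ such that, with probability tending to $1$, all models occur in Step 1 and every estimate is uniformly within $\eta_M$ of its $S_\ell$.

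On this event all distances within models are smaller than all distances between models. KM is then correct and selects one center per model [1, proof of Thm. 2]. We condition on the data of Step 1.

Fix $R'\in(R,E)$ and a pair of models. As (1) is an open condition, there is an admissible $(t,h)$ with $h$ a trigonometric polynomial and $\Phi(t,h)>R'$. By (F2), the matrices $T_M(S_j)^{-1}+T_M(h_j)$ are uniformly positive definite for large $M$, and
$$
M^{-1}\log\det\big(I+T_M(S_j)T_M(h_j)\big)\to\int\log(1+h_jS_j).
$$
Both statements persist when $S_j$ is replaced by $\tilde S_j$. The solution found in Step 2 thus satisfies $t_1\lambda_1+t_2\lambda_2\ge2MR'$ for large $M$.

For that solution, the statistic in Step 3 is $Z=x^TT_M(h)x$. Under the PSD $\tilde S_1$ we have $\mathbb Ee^{-Z/(2t_1)}=e^{-\lambda_1/2}$, and under $\tilde S_2$ we have $\mathbb Ee^{Z/(2t_2)}=e^{-\lambda_2/2}$. By Markov's inequality, both error probabilities are at most $e^{-(t_1\lambda_1+t_2\lambda_2)/2}\le e^{-MR'}$.

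The log-likelihood ratio of $S_j$ to $\tilde S_j$ is at most $c\eta_M(M+\|x\|^2)$. Under $S_j$, the event $\|x\|^2>c'M$ has probability at most $e^{-MR'}$ for a large constant $c'$. The true error probabilities are therefore at most $e^{-MR'+o(M)}$. A union bound over observations and pairs completes the proof. ∎

### Proof of Theorem 3

The integrand of $\Phi$ is strictly concave in $h(f)$. It is maximal at $h^{(t)}=t(1-t)(1/S_2-1/S_1)$, and $\Phi(t,h^{(t)})=C_t$. This gives $E\le C$ for the pair. Since $\Phi(t,0)=0$, concavity yields $\Phi(t^\star,\eta h^\star)\ge\eta C$ for $0\le\eta\le1$. The pair $(t^\star,\eta h^\star)$ is admissible for small $\eta$, so $E>0$. If the non-strict inequalities hold, it is admissible for all $\eta<1$, so $E=C$.

Conversely, suppose that $\Phi\to C$ along an admissible sequence. Then $t\to t^\star$. Admissible symbols satisfy $-1/S_1<h<1/S_2$, so the concavity is uniform and $\Phi(t,h)\le C_t-c\int(h-h^{(t)})^2$ along the sequence. Hence $h\to h^\star$ in $L^2$. Testing (1) on finitely supported vectors and passing to the limit gives the non-strict inequalities.

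Finally, let $a=\sigma^2\ge B/3$, so that $a\le S_j\le4a$. Then
$$
h_j^\star\ge\frac1{4a}-\frac1{S_j}\ge-\frac{4a-S_j}{4a^2}.
$$
With $G=T(S_j)$, this gives $G^{-1}+T(h_j^\star)\succeq G^{-1}(G-2aI)^2/(4a^2)\succeq0$. ∎

### Proof of Theorem 4

We first record two bounds for $S_2=1+\sigma^2$. Apply Lemma 1 to $\nu=S_1+|b|^2$, using the burst $b$ under $S_1$ and no burst under $S_2$. Jensen's formula gives $\int\log\nu\ge\int\log|b|^2\ge\log b_0^2$, and hence
$$
E\le\frac12\max\Big\{J_{S_1}(b),\ \|b\|^2+\log\frac{1+\sigma^2}{b_0^2}\Big\}. \tag{4}
$$
By continuity, (4) holds for all $b\in\ell^2$ with $b_0\neq0$. Dropping the term $(1-t)/S_2$ in $C_t$ gives
$$
C\ge\frac12\Big[\log t+(1-t)\int\log\frac{S_2}{S_1}\Big],\qquad0<t<1. \tag{5}
$$

*Part 1.* Take $b=B^{-1/2}T(s^{(1)})e_0$. Then $b_0^2=1/B$ and $\|b\|^2\le B^{-1}\int(s^{(1)})^2\le1$. Since $b^Tu=B^{-1/2}\int s^{(1)}u$ and $S_1\ge s^{(1)}$, formula (2) gives $J_{S_1}(b)\le1/B\le1$. Now apply (4).

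*Part 2.* We have $\int\log(S_2/S_1)\ge(1-2W)\Lambda-\log B$. Take $t=1/\Lambda$ in (5).

*Part 3.* Fix $\sigma$ with $\Lambda\ge1$. Let $\xi\in\mathbb C^m\cong\mathbb R^{2m}$ collect the values $x(k/M)/\sqrt M$ with $W<k/M<1/2$, so that $m=(1/2-W)M+O(1)$. The moduli $|\xi_k|$ are functions of the sample ACF.

Under model 1, the covariance of $\xi$ has norm at most $B+1$. The covariance of its noiseless part has trace $\sum_k(F_M*s^{(1)})(k/M)=o(M)$, and so has only $o(M)$ eigenvalues above $\sigma^2$. Let $\mathcal V$ be the span of the corresponding eigenvectors. Except with probability $2e^{-\Lambda M}$, the components of $\xi$ in $\mathcal V$ and $\mathcal V^\perp$ have norms at most $c\sqrt{\Lambda M}$ and $c\sigma\sqrt{\Lambda M}$, respectively.

Cover the ball in $\mathcal V$ by $(c/\sigma)^{\dim\mathcal V}=e^{o(M)}$ balls of radius $\sigma\sqrt{\Lambda M}$. Outside the exceptional event, $(|\xi_k|)_k$ then lies in a fixed union $\mathcal D$ of $e^{o(M)}$ balls of radius $c\sigma\sqrt{\Lambda M}$ in $\mathbb R^m$.

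Under model 2, the $|\xi_k|$ are independent Rayleigh variables with densities at most $1$. Thus $\mathcal D$ has probability at most $\operatorname{vol}(\mathcal D)\le e^{o(M)}(c\sigma\sqrt\Lambda)^m$. Classify each observation by membership in $\mathcal D$ and apply the union bound. ∎

### Proof of Theorem 5

Put $\epsilon=1-\rho^2$ and, in this proof, $\Lambda=\log(1/\epsilon)$. The Markov property gives $\det T_M(S_1)=\epsilon^{M-1}$ and
$$
J_{S_1}(b)=b_0^2+\frac1\epsilon\sum_{m\ge1}(b_m-\rho b_{m-1})^2=\frac1\epsilon\Big(\int|1-\rho z|^2|b|^2-\rho^2b_0^2\Big). \tag{6}
$$
For $\Lambda>1$, taking $t=1/\Lambda$ in (5) yields
$$
C\ge\tfrac12(\Lambda-\log\Lambda-1). \tag{7}
$$

*Part 1.* Let $q_t=t/S_1+1-t$ and $\kappa(t)=\epsilon\exp\int\log q_t$. Since $1/S_j+h_j^\star=q_{t^\star}$, the condition of Theorem 3 always holds for $j=2$. By (6) and (F1), it holds for $j=1$ exactly when $\kappa(t^\star)\ge\rho^2$.

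Factoring $\epsilon q_t=\epsilon+2t\rho^2-2t\rho\cos2\pi f$ shows that $\kappa(t)$ is the larger root of
$$
\kappa^2-(\epsilon+2t\rho^2)\kappa+t^2\rho^2 .
$$
At $\kappa=\rho^2$ this polynomial equals $\rho^2(1-t)(t_0-t)$, where $t_0=2\rho^2-1$. As $\kappa$ is continuous and $\kappa(0)=\epsilon$, we have $\kappa(t)\ge\rho^2$ exactly when $t\ge t_0$.

If $t_0\le0$, both conditions in part 1 hold. Otherwise, $t^\star\ge t_0$ means that the concave function $2C_t=\log\kappa(t)+(1-t)\Lambda$ has nonnegative derivative at $t_0$. By implicit differentiation, this derivative is $2/(4\rho^2-1)-\Lambda$.

*Part 2.* Take $b_m=\epsilon^{1/4}(1-\sqrt\epsilon)^m$. Then $\|b\|^2\le1$, and $J_{S_1}(b)\le2$ by (6). Thus (4) gives $E\le1+\Lambda/4$, and the claim follows from (7).

*Part 3.* Reflecting zeros of a polynomial in the unit circle preserves its modulus there, after rescaling. This is the classical ambiguity of phase retrieval [16]. In particular, every $u\in\mathbb R^M\setminus\{0\}$ has a minimum-phase version $u^\flat\in\mathbb R^M$ with the same sample ACF and
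$$
(u^\flat_0)^2=\exp\int\log|u|^2 .
$$
We explain the same periodogram by $u$ under model 2 and by $u^\flat$ under model 1.

Fix a small $\delta>0$. Let $y_0=0$ and $y_m=(1-\delta)y_{m-1}+\zeta_m$ for $1\le m<M$, with independent standard normal $\zeta_m$. Let $u=y+u_0e_0$, where $u_0$ is independent and uniform on $[0,\sqrt{\delta M}]$. Denote the density of $u$ by $q$. With probability tending to $1$, for all $\rho\in[1-\delta,1]$,
$$
q(u)\le(2\pi)^{-M/2}e^{-(1-\delta)M/2},\qquad\|u\|^2\le\frac{2M}\delta,\qquad\int|1-\rho z|^2|u|^2\le(1+3\sqrt\delta)^2M. \tag{8}
$$
Indeed, $\|\zeta\|^2/M\to1$ and $\|y\|^2/M\to1/(\delta(2-\delta))$ in probability. For the last bound, apply the triangle inequality to
$$
(1-\rho z)u=(1-(1-\delta)z)y-(\rho-1+\delta)zy+(1-\rho z)u_0 .
$$

Next, let $H=\int\log(|u|^2/M)$, and let $\gamma$ be Euler's constant, which enters as the familiar bias of the log-periodogram [17]. Shifting a centered Gaussian vector can only decrease the probability of a centered disc (Anderson's inequality). Hence $\mathbb EH\ge\int\mathbb E\log(|y|^2/M)$.

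For $f\notin\{0,1/2\}$, the Gaussian variable $y(f)/\sqrt M$ is asymptotically circular with variance $|1-(1-\delta)z|^{-2}$. Its variance is also bounded below uniformly in $f$ and $M\ge2$, so $\mathbb E\log(|y(f)|^2/M)$ is bounded below. Fatou's lemma gives $\liminf\mathbb EH\ge-\gamma$. Since $\mathbb Ee^H\le\mathbb E\|u\|^2/M\le2/\delta$, the variable $(H+\gamma+\delta)_+$ has bounded second moment, and its mean is at least $\delta/2$ for large $M$. By the Cauchy–Schwarz inequality,
$$
(u_0^\flat)^2=Me^H\ge Me^{-\gamma-\delta} \tag{9}
$$
with probability at least some $\pi_\delta>0$.

Consider now the map $\mathcal R(u)=(\sum_nu_nu_{n+m})_{m=0}^{M-1}$. Its derivative has entries $u_{n+m}+u_{n-m}$. As a polynomial in $u_0$, its determinant $\Delta(u)$ therefore has leading term $2u_0^M$. By Pólya's theorem [18], a monic polynomial of degree $M$ has modulus at most $\tau^M$ on a subset of $\mathbb R$ of length at most $4\tau$. Hence
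$$
|\Delta(u)|\ge\big(\pi_\delta\sqrt{\delta M}/8\big)^M \tag{10}
$$
except with probability $\pi_\delta/2$. For large $M$, the set $\mathcal G$ on which (8)–(10) hold has probability at least $\pi_\delta/4$.

Let $q_{\mathcal G}$ be the density of the image of $q1_{\mathcal G}$ under $\mathcal R$. The image of any density $\varphi$ has density $\sum_{\mathcal R(u)=r}\varphi(u)/|\Delta(u)|$ at almost every $r$, and by Bézout's theorem this sum has at most $2^M$ terms. Thus $q_{\mathcal G}\le(c_\delta/\sqrt M)^M$, where $c_\delta$ denotes constants depending only on $\delta$.

Set
$$
\alpha=(1+3\sqrt\delta)^2-(1-\delta)^2e^{-\gamma-\delta},\qquad\theta=(1-\delta)\epsilon\Lambda/\alpha .
$$
Take $\rho\ge1-\delta$ so close to $1$ that $\theta\ge\epsilon$, and let $\varphi_j$ be the density of $x/\sqrt\theta$ under model $j$. On $\mathcal G$, (8) gives $\varphi_2\ge e^{-MA_2}q$ with
$$
A_2=\tfrac12\big[\log(1/\theta)-1+\delta\big]+\theta/\delta .
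$$
The image of $\varphi_2$ therefore dominates $e^{-MA_2}q_{\mathcal G}$.

For $u\in\mathcal G$, (6), (8), and (9) give $J_{S_1}(u^\flat)\le\alpha M/\epsilon$. By (3),
$$
\varphi_1(u^\flat)\ge\sqrt\epsilon\,(2\pi)^{-M/2}e^{-(1-\delta)\Lambda M/2}.
$$
Hadamard's inequality gives $|\Delta(u^\flat)|\le(2\|u\|)^M\le(c_\delta\sqrt M)^M$. Keeping only the preimage $u^\flat$, we see that for large $M$ the image of $\varphi_1$ dominates $e^{-MA_1}q_{\mathcal G}$, where $A_1=(1-\delta)\Lambda/2+c_\delta$.

For $\rho$ close to $1$ we have $A_1\le A_2$, so $\omega_{M,M-1}\ge\frac14\pi_\delta e^{-MA_2}$. By (7),
$$
A_2-C\le\frac12\log\frac\alpha{1-\delta}+\frac\delta2+\frac\theta\delta .
$$
As $\rho\to1$ and then $\delta\to0$, the right side tends to $\frac12\log(1-e^{-\gamma})=-0.412\ldots$ Fix $\delta$ so that $A_2<C-2/5$ for all $\rho$ near $1$. Then $N\omega_{M,M-1}\to\infty$, and the proof of Theorem 1 applies. ∎

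### Proof of Theorem 6

The theorem follows at once from Lemma 1 and Lemma 3 below.

*Proof of Lemma 1.* Denote the infimum by $E'$. Let $(t,h)$ be admissible. The inequality $\log v\le v-1$ gives
$$
D(p\|S_j)+\frac12\int h_jp\ge\frac12\int\log(1+h_jS_j), \tag{11}
$$
with equality for $p=(1/S_j+h_j)^{-1}$. By (1), also $J_{S_j}(b)+\int h_j|b|^2\ge0$. Hence $I_{S_j}(\nu)+\frac12\int h_j\nu$ is at least the right side of (11). Weighting by $t_j$ and using $t_1h_1+t_2h_2=0$ shows that $E'\ge E(S_1,S_2)$.

For the reverse inequality, note that $I_S$ is convex, since representations can be mixed. It is also upper semicontinuous in the uniform norm, since the background can be perturbed. The set
$$
\{(\nu_1-\nu_2,a_1,a_2):\ \nu_j\in\mathcal P,\ a_j>I_{S_j}(\nu_j)\}
$$
is therefore open and convex, and it omits $(0,E',E')$. By the Hahn–Banach theorem, there are an even signed measure $\mu$ and numbers $t_1,t_2$, not all zero, such that on this set
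$$
\tfrac12\int(\nu_1-\nu_2)\,d\mu+t_1a_1+t_2a_2\ge(t_1+t_2)E' .
$$
Letting $a_j\to\infty$ gives $t_j\ge0$. The $t_j$ cannot both vanish, as $\nu_1-\nu_2$ is arbitrary, so we normalize $t_1+t_2=1$.

Adding an arbitrarily large multiple of a burst to $\nu_1$ or $\nu_2$ gives
$$
-t_1J_{S_1}(b)\le\int|b|^2d\mu\le t_2J_{S_2}(b).
$$
Every nonnegative even trigonometric polynomial has the form $|b|^2$ (Fejér–Riesz). By (3), $\mu$ thus has a bounded density $h$, and $-t_1T(S_1)^{-1}\preceq T(h)\preceq t_2T(S_2)^{-1}$.

Fix $\eta\in(0,1)$. Replace $h$ by $(1-\eta)h$ and $t_j$ by $(1-\eta)t_j+\eta/2$. Both operator inequalities now hold with a positive margin. Since $D\ge0$, we also have
$$
\tfrac12\int h(p_1-p_2)+\sum_jt_jD(p_j\|S_j)\ge(1-\eta)E'\qquad\text{for all }p_1,p_2\in\mathcal P. \tag{12}
$$

It remains to make $h$ continuous. Translating a symbol conjugates its Toeplitz operator by a diagonal unitary operator on complex $\ell^2$. The operator inequalities therefore hold, with the same margin, when $h,S_1,S_2$ are translated together by $v$. Average them over $v$ against $F_n$. As $v\mapsto T(S_j(\cdot-v))^{-1}$ is norm continuous, $(t_1,\bar h)$ with $\bar h=F_n*h$ is admissible for large $n$, with a margin independent of $n$.

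The functions $p_j=(1/S_j+\bar h_j)^{-1}$ are then uniformly bounded. Inserting them into (12) and using equality in (11) gives
$$
\Phi(t_1,\bar h)\ge(1-\eta)E'-c\int|h-\bar h| .
$$
Let $n\to\infty$ and then $\eta\to0$. ∎

For a strictly positive even trigonometric polynomial $\psi$ of degree less than $n$, let $a_\psi\in\mathbb R^n$ be its minimum-phase factor. It satisfies $|a_\psi|^2=\psi$, has a positive first entry and no zeros in the closed unit disc, and depends continuously on $\psi$. The next lemma is a weighted form of the classical minimum-delay property of this factor.

**Lemma 2.** *If $\psi=\sum_i|b^{(i)}|^2>0$ for finitely many bursts $b^{(i)}$, then $J_S(a_\psi)\le\sum_iJ_S(b^{(i)})$.*

*Proof.* The filters $\vartheta_i=b^{(i)}/a_\psi$ are causal and satisfy $\sum_i|\vartheta_i|^2=1$. For $u\in\ell^2(\mathbb N_0)$, Parseval's identity and (2) give
$$
2a_\psi^Tu-\int S|u|^2=\sum_i\Big[2(b^{(i)})^T(\vartheta_iu)-\int S|\vartheta_iu|^2\Big]\le\sum_iJ_S(b^{(i)}).
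$$
Take the supremum over $u$. ∎

**Lemma 3.** *Let $K=o(M)$, $\nu\in\mathcal P$, and $a>\max_jI_{S_j}(\nu)$. For all large $M$ there is a probability measure $Q$ with $P_j^K\ge e^{-aM}Q$ for $j=1,2$.*

*Proof.* The idea is to draw most of the observation from the background spectrum, and to use a short initial block to steer the sample ACF exactly to a prescribed value.

Choose for each $j$ a representation of cost less than $a$. By adding one uniformly small function to $\nu$ and to both backgrounds, we may assume that all three are trigonometric polynomials. We treat each $j$ separately and drop the index, writing $S$, $p$, and $b^{(i)}$. Fix $\delta$ such that $1/\delta\ge2$ is an integer. Constants $c$ do not depend on $\delta$ or $M$, while $o(\cdot)$ terms may depend on $\delta$.

*Step 1: Splitting the observation.* Put
$$
k=K+\lceil\sqrt M\rceil,\qquad n=k(1+1/\delta)=o(M),\qquad V=(1+\delta)F_n-\delta F_k .
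$$
The coefficients of $V$ lie in $[0,1]$, equal $1$ for $|m|\le k$, and vanish for $|m|\ge n$. Also $\int|V|\le2$.

Write $x=(w,y)$ with $w\in\mathbb R^n$, and let $y'$ consist of the first $n$ entries of $y$. Define
$$
\Psi(w,y)=\frac{|w|^2+V*|y|^2}M+\Gamma(w,y),\qquad\Gamma(w,y)=\frac2M\,V*\operatorname{Re}\big(\overline{w(f)}\,z^ny'(f)\big).
$$
Then $\Psi(w,y)$ is an even trigonometric polynomial of degree less than $n$, and its coefficients at lags $0,\dots,K$ are $\hat r[0],\dots,\hat r[K]$. We identify such polynomials with their coefficient vectors in $\mathbb R^n$. Let $\mathcal B$ be the set of those with supremum norm at most $\delta$.

Let $\mathcal F$ be a grid of $\lceil\pi n/\delta\rceil=o(M)$ equispaced frequencies. By Bernstein's inequality, a real trigonometric polynomial $v$ of degree less than $n$ differs from its value at the nearest grid point by at most $\delta\|v\|_\infty$. In particular, $\|v\|_\infty\le2\max_{\mathcal F}|v|$.

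*Step 2: Good backgrounds.* Let $\mathcal Y$ be the set of $y\in\mathbb R^{M-n}$ with the following properties.

- (a) At every $f\in\mathcal F$, both $F_k*|y|^2$ and $F_n*|y|^2$ are at most $M(p+\delta)$, and $|y'|^2\le cn$.
- (b) The first $n$ entries of $T_M(S)^{-1}(0,y)$ have squared norm at most $cn$.
- (c) $\|y\|^2\ge M(\int p-\delta)$, $\ \int|y|^2/S\le M(\int p/S+\delta)$, and $y^TT_{M-n}(p)^{-1}y\ge M(1-\delta)$.

Let $y\sim\mathcal N(0,T_{M-n}(p))$. Conditions (a) and (b) consist of $o(M)$ symmetric convex constraints, each of which has probability at least $1/2$. For the Fejér means this follows from Chebyshev's inequality: after division by $M$, their expectations tend uniformly to $p$ and their variances are at most $cn/M$. For the others it follows from Markov's inequality. By (F3), (a) and (b) hold together with probability $e^{-o(M)}$.

Condition (c) concerns three Gaussian quadratic forms of bounded operator norm, so it fails with probability exponentially small in $M$. Hence $\mathrm P[y\in\mathcal Y]\ge e^{-o(M)}$.

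For $y\in\mathcal Y$, (a) and Bernstein's inequality give, at all frequencies,
$$
-c\le\frac{V*|y|^2}M\le p+(c_0-3)\delta,\qquad|y'|^2\le cn. \tag{13}
$$
Since $p\le\nu$, the constant $c_0$ can be chosen to depend only on $\|\nu\|_\infty$. Define $Q$ as the law of the coefficients at lags $0,\dots,K$ of $\nu+c_0\delta+\beta$, where $\beta$ is uniform on $\mathcal B$. This law does not depend on $j$.

*Step 3: Steering.* Fix $y\in\mathcal Y$ and $\beta\in\mathcal B$. For $\chi\in\mathcal B$, put
$$
\psi=\nu+c_0\delta+\beta-\chi-\frac{V*|y|^2}M,\qquad w=\sqrt M\,a_\psi .
$$
By (13) and (c), $\psi\le c$, and the polynomial $\psi-\sum_i|b^{(i)}|^2$ is at least $\delta$ and has integral at most $c\delta$. Write this difference as the spectrum of one further burst. Lemma 2 and (3) then show that $w$ belongs to
$$
\mathcal W=\Big\{w\in\mathbb R^n:\ J_S(w)\le M\Big(\sum_iJ_S(b^{(i)})+c\delta\Big)\Big\}.
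$$

Moreover, $\|\Gamma(w,y)\|_\infty\le c\sqrt{n/M}\le\delta$ for large $M$. Thus $\chi\mapsto\Gamma(w,y)$ maps $\mathcal B$ continuously into itself, and by Brouwer's theorem it has a fixed point. At that point $\Psi(w,y)=\nu+c_0\delta+\beta$. We conclude that
$$
\Psi(\mathcal W,y)\supseteq\nu+c_0\delta+\mathcal B\qquad\text{for every }y\in\mathcal Y. \tag{14}
$$

*Step 4: Volume.* On $\mathcal W$ we have $\|w\|^2\le cM$, so each coefficient of $\Psi(\cdot,y)$ has gradient of norm at most $c/\sqrt M$. By Hadamard's inequality, the Jacobian determinant has modulus at most $(c/\sqrt M)^n$.

To bound $\operatorname{vol}(\mathcal B)$, give a polynomial independent $\mathcal N(0,\delta^2/(32n))$ coefficients. At each grid point its modulus is at most $\delta/2$ with probability at least $1/2$. By (F3), it lies in $\mathcal B$ with probability $e^{-o(M)}$. Dividing by the maximum of the Gaussian density gives $\operatorname{vol}(\mathcal B)\ge e^{-o(M)}n^{-n/2}$.

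For every Borel set $\mathcal D\subseteq\mathbb R^{K+1}$ and every $y\in\mathcal Y$, (14) and the area formula now yield
$$
\operatorname{vol}\{w\in\mathcal W:(\hat r[0],\dots,\hat r[K])\in\mathcal D\}\ge\Big(\frac{\sqrt M}c\Big)^n\operatorname{vol}(\mathcal B)\,Q(\mathcal D)\ge e^{-o(M)}Q(\mathcal D). \tag{15}
$$

*Step 5: Likelihood.* For $w\in\mathcal W$ and $y\in\mathcal Y$, (3), (b), and (c) give
$$
x^TT_M(S)^{-1}x\le J_S(w)+c\sqrt{Mn}+\int\frac{|y|^2}S\le M\Big(\sum_iJ_S(b^{(i)})+\int\frac pS+c\delta\Big).
$$
By (F1) and the last part of (c), the $\mathcal N(0,T_M(S))$ density at $x$ is therefore at least
$$
\exp\Big(-M\Big[D(p\|S)+\frac12\sum_iJ_S(b^{(i)})+c\delta\Big]\Big)
$$
times the $\mathcal N(0,T_{M-n}(p))$ density at $y$. Integrate over $w$ using (15), and then over $y\in\mathcal Y$. Since the cost of the representation is less than $a$, a sufficiently small $\delta$ gives $P_j^K(\mathcal D)\ge e^{-aM}Q(\mathcal D)$ for both $j$, all $\mathcal D$, and all large $M$. ∎
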